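\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ul}{\underline}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}

\title{Acceleration Against Flat Opponents: Tight Deterministic\\
Gradient Complexity of Strongly Monotone $n$-Player Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $n$-player games whose gradient field is strongly monotone and Lipschitz on the whole space. Each player can evaluate only the gradient of its own loss in its own variable. Let $\kappa_i$ be the condition number of player $i$ and let $B\ge1$ bound the normalized strength of the interaction. Two-loop methods use about $B+\sqrt{\kappa_iB}$ gradients of player $i$ to halve the distance to the equilibrium. The same product causes the $\epsilon^{-3/4}$ complexity of the inexact accelerated linearized primal-dual method. We show that, up to a logarithm, the factor $B$ in this product can be replaced by the total curvature of the \emph{other} players. With $\sigma_i=\min\{B,\sum_{j\ne i}\kappa_j\}$, one deterministic method reduces the distance by a factor $\epsilon$ using
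\[
\Oc\Big(\big[B+\sqrt{\kappa_i\sigma_i}\,\big(1+\ln\tfrac{B}{\sigma_i}\big)\big]\ln\tfrac1\epsilon\Big)
\]
gradients of player $i$, for all $i$ at once and with a constant independent of $n$. If all $\kappa_j\ge2$, each of these $n$ bounds is optimal, logarithms included, among deterministic methods with dimension-free guarantees. The method rests on a rigidity property of monotone fields with one nearly flat block. The lower bound holds already for quadratic games.
\end{abstract}

\section{Introduction}

Equilibrium problems with several agents extend both convex optimization and the min-max saddle point problem (SPP). Monotone games \cite{rosen} are their standard tractable class. The players often have very different condition numbers, and their gradients have very different costs. It is then natural to count the gradients of each player separately.

In this paper, we seek a Nash equilibrium $z^*=(z_1^*,\dots,z_n^*)$, $n\ge2$, defined by
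\begin{equation}\label{eq:game}
z_i^*\in\arg\min_{z_i\in Z_i}\ \ell_i(z_i,z^*_{-i}),\qquad i=1,\dots,n,
\end{equation}
using the gradients $F_i=\nabla_{z_i}\ell_i$. The field $F=(F_1,\dots,F_n)$ is strongly monotone, player $i$ has condition number $\kappa_i$, and $B\ge1$ bounds the interaction (Assumption~\ref{as:main}). An SPP is the case $n=2$, $\ell_2=-\ell_1$.

Primal-dual methods accelerate best when curvature and interaction sit in different terms of the objective. For bilinear couplings the two costs simply add \cite{clo14}. Khalafi and Boob \cite{kb} examined nonlinear couplings in convex-strongly-concave SPPs. Their accelerated linearized primal-dual (ALPD) method needs $\Oc(\epsilon^{-1/2})$ gradients when the coupling is linear in the minimizing variable. For general couplings, their Inexact ALPD method runs an accelerated inner loop for that variable and needs $\tilde\Oc(\epsilon^{-3/4})$ partial gradients. In our notation their regime is $\kappa_1\asymp\epsilon^{-1}$ and $B\asymp\epsilon^{-1/2}$. The exponent $3/4$ is the product $B\cdot\sqrt{\kappa_1/B}$ of the outer and inner loop lengths.

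For two-player zero-sum games this product can be improved, and the optimal total number of gradients is now known \cite{podlipnova}. Those methods rely on a saddle function. The two-loop idea does not, and it extends to general-sum games with many players \cite{lrs}. It gives the best bound that we can derive from the literature for \eqref{eq:game} under Assumption~\ref{as:main}, namely $B+\sqrt{\kappa_iB}$. This leaves a basic question: \emph{when must the cost of a player's own curvature multiply the cost of the interaction?}

We answer it for deterministic methods. The answer is expressed by
\begin{equation}\label{eq:N}
\sigma_i:=\min\Big\{B,\sum_{j\ne i}\kappa_j\Big\},\qquad
N_i:=B+\sqrt{\kappa_i\sigma_i}\,\Big(1+\ln\frac{B}{\sigma_i}\Big).
\end{equation}
Table~\ref{tab} compares it with earlier bounds.

\medskip\noindent
1. We give a method that uses $\Oc(N_i\ln\frac1\epsilon)$ gradients of player $i$, simultaneously for all $i$ (Theorem~\ref{thm:upper}). The losses may be nonquadratic and the sets $Z_i$ are arbitrary closed convex sets. The assumptions on $F$ must hold on the whole space, and the method may query infeasible points. For three players with $\kappa_1=B^2$ and $\kappa_2=\kappa_3=2$, the cost per halving of the error drops from $B^{3/2}$ to $B\ln B$.

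\medskip\noindent
2. The main difficulty is that the opponents of a player may have little curvature and still interact strongly with one another. We prove that in a monotone game this internal interaction is almost independent of that player's action (Lemma~\ref{lem:rigid}). Once it is subtracted, the game obeys an approximate potential inequality (Lemma~\ref{lem:three}). We then design averaging filters under which this inequality suffices for acceleration.

\medskip\noindent
3. If all $\kappa_j\ge2$, every deterministic method with dimension-free query budgets needs $\Omega(N_i\ln\frac1\epsilon)$ gradients of player $i$, however large the budgets of the other players are (Theorem~\ref{thm:lower}). Thus there is no trade-off between the players, and the \emph{sum} of the opponents' condition numbers is the right parameter. For some parameters the bound is polynomially larger than the zero-sum complexity (Remark~\ref{rem:zs}).

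\begin{table}[t]
\centering\small
\caption{Gradients of player $i$, omitting the factor $\ln(1/\epsilon)$.}\label{tab}
\begin{tabular}{lll}\toprule
Method & Games & Gradient complexity\\\midrule
Extragradient \cite{tseng95} & $n$ players & $\Oc(B+\max_j\kappa_j)$\\
Decoupled (after \cite{lrs}; Theorem~\ref{thm:dec}) & $n$ players & $\Oc(B+\sqrt{\kappa_iB})$\\
\cite{podlipnova}, joint evaluations & two players, zero-sum & $\Theta\big((\kappa_1+\kappa_2+B\sqrt{\kappa_1\kappa_2}+B^2)^{1/2}\big)$\\
Theorem~\ref{thm:upper} & $n$ players & $\Oc(N_i)$\\
Theorem~\ref{thm:lower}, deterministic & $n$ players, all $\kappa_j\ge2$ & $\Omega(N_i)$\\\bottomrule
\end{tabular}
\end{table}

\subsection{Related works}

\textbf{Saddle point problems:} Accelerated primal-dual rates were obtained for bilinear couplings in \cite{cp,clo14} and for semi-linear couplings in \cite{ha,kb}. General couplings were treated in \cite{thek,ljj,wangli,kg}. Podlipnova et al.\ \cite{podlipnova} determined the optimal complexity with separate block constants, and Nguyen et al.\ \cite{nguyen} studied multiblock SPPs. The asymmetric step of \cite{podlipnova} uses weighted differences of consecutive gradients. Our method does something similar, with longer filters.

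\noindent\textbf{General-sum games:} Luo, Rodomanov and Stich \cite{lrs} let each player solve its own proximal problem between communication rounds. Section~\ref{sec:overview} is the strongly monotone version of their scheme. Luo, Stich and Chatterjee \cite{lsc} improve on the extragradient rate for two-player games that are close to zero-sum. The methods of \cite{clo17,lry} accelerate when $F$ is given as a gradient plus a monotone operator. No such decomposition is available here.

\noindent\textbf{Lower bounds:} The chain of \cite{nesterov} and the bilinear chains of \cite{ibrahim,zhz} give the terms $\sqrt{\kappa_i}$ and $B$. Our product term comes from a chain with long one-directional links. We pass to arbitrary deterministic methods by the rotation argument of \cite{nemirovski}.

\noindent\textbf{Techniques:} We use relative-error proximal steps \cite{ss,tseng00} and accumulative regularization \cite{allenzhu,loz}. Lemma~\ref{lem:rigid} is a Zygmund-type estimate, of the kind known for quasiconformal deformations \cite{reimann}. We also use a variant of Glaeser's inequality \cite{glaeser} and dyadic summation in the style of Young integration \cite{young}. Factoring a noncausal multiplier into triangular parts goes back to Zames and Falb \cite{zf}; see \cite{lrp} for multipliers in optimization.

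\section{Notation and Definitions}

We write $\|\cdot\|$ for the Euclidean norm and the spectral norm, $\Pi_X$ for the projection onto $X$, and $\Nc_X$ for its normal cone. The letter $C$ denotes absolute constants that may change from line to line, and $\Oc(\cdot)$ hides only absolute constants. Superscripts index time. A matrix acts on a sequence of vectors by $(Ax)^t=\sum_sA_{ts}x^s$, and $\ip gx=\sum_t\ip{g^t}{x^t}$ for sequences. The shift is $(Sx)^t=x^{t-1}$, and $\circ$ is the entrywise product of matrices.

\textbf{Problem setting.} The sets $Z_i\subseteq\R^{d_i}$ are nonempty, closed and convex, and $Z=\prod_iZ_i\subseteq\R^d$. We count evaluations of each $F_i$. Projections and arithmetic are not counted.

\begin{assumption}\label{as:main}
There are known constants $0<\mu_i\le L_i$ and $B\ge1$ such that, with $\|z\|_\mu^2=\sum_i\mu_i\|z_i\|^2$, for all $z,z'\in\R^d$,
\begin{align}
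\ip{F(z)-F(z')}{z-z'}&\ge\|z-z'\|_\mu^2,\label{eq:A1}\\
\|F_i(z)-F_i(z_i',z_{-i})\|&\le L_i\|z_i-z_i'\|\quad\text{for every }i,\label{eq:A2}\\
\textstyle\sum_i\mu_i^{-1}\|F_i(z)-F_i(z_i,z'_{-i})\|^2&\le B^2\|z-z'\|_\mu^2.\label{eq:A3}
\end{align}
\end{assumption}

We put $\kappa_i=L_i/\mu_i$. If $F_i$ is $L_{ij}$-Lipschitz in $z_j$, then \eqref{eq:A3} holds whenever $B$ bounds the norm of the matrix with off-diagonal entries $L_{ij}/\sqrt{\mu_i\mu_j}$ and zero diagonal. The equilibrium $z^*$ is the unique zero of $F+\Nc_Z$.

\begin{definition}
Given a starting point $z^0$ and $\epsilon\in(0,\frac12]$, a point $z\in Z$ is an $\epsilon$-solution if $\|z-z^*\|_\mu\le\epsilon\|z^0-z^*\|_\mu$.
\end{definition}

The change of variables $z_i\mapsto\sqrt{\mu_i}z_i$ preserves $\kappa_i$ and $B$. From now on we assume $\mu_i=1$ and $L_i=\kappa_i$.

\section{Technical overview -- The decoupled method}\label{sec:overview}

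Both methods in this paper are built from two primitives. The results of this section are proved in Appendix~\ref{app:A}.

\begin{definition}
Let $\Ac$ be maximal monotone and $\lambda>0$. A \emph{$(\lambda,\theta)$-step} for $\Ac$ at $p$ is a pair $(z,v)$ with
\[
v\in\Ac(z),\qquad\|v+\lambda(z-p)\|\le\theta\lambda\|z-p\|.
\]
A \emph{$\lambda$-contraction} for $\Ac$ is a procedure that, given any $c$ and $u$, returns $u'$ with $\|u'-z^\circ\|\le\frac14\|u-z^\circ\|$, where $z^\circ$ is the zero of $\Ac+\lambda(\cdot-c)$.
\end{definition}

\begin{lemma}\label{lem:outer}
Let $\lambda\ge1$. Starting from $p=z^0$, repeatedly compute a $(\lambda,\frac12)$-step $(z,v)$ for $F+\Nc_Z$ at $p$ and set $p\gets p-v/\lambda$. After $\lceil4\lambda\ln\frac1\epsilon\rceil$ repetitions, $\Pi_Z(p)$ is an $\epsilon$-solution.
\end{lemma}

\begin{lemma}\label{lem:accum}
Let $\Lambda=2^J\lambda$ with an integer $J\ge0$. A $(\lambda,\frac18)$-step for $\Ac$ at $p$ can be computed from four $\lambda$-contractions, one $2^j\lambda$-contraction for each $j=1,\dots,J$, and one $(\Lambda,\frac12)$-step for $\Ac+\lambda(\cdot-p)$.
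\end{lemma}

\begin{lemma}\label{lem:basic}
(a) If $h$ is convex with an $L$-Lipschitz gradient and $X$ is nonempty, closed and convex, a $(\lambda,\frac18)$-step for $\nabla h+\Nc_X$ costs $\Oc(1+\sqrt{L/\lambda})$ gradients.

(b) If $\Lambda\ge4B$ and $0\le\lambda\le\Lambda$, a $(\Lambda,\frac12)$-step for $F+\Nc_Z+\lambda(\cdot-c)$ costs $\Oc(1+\sqrt{\kappa_i/\Lambda})$ evaluations of each $F_i$.
\end{lemma}

Using Lemma~\ref{lem:basic}(b) with $\Lambda=4B$ and $\lambda=0$ inside Lemma~\ref{lem:outer} gives the baseline.

\begin{theorem}\label{thm:dec}
Under Assumption~\ref{as:main}, an $\epsilon$-solution can be found with $\Oc((B+\sqrt{\kappa_iB})\ln\frac1\epsilon)$ evaluations of each $F_i$.
\end{theorem}

Here is an informal account of the loss. The decoupled method restarts each player's momentum about $B$ times per halving of the error. To do better, the most curved player $x$ must keep its momentum while the others, $y$, continue to move. Momentum means evaluating gradients at an average $\ul x^t$ of the iterates. The block $y$ must react to the unaveraged iterate, so we undo the averaging by applying the inverse filter to its gradients.

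This creates two problems. First, the inverse filter also amplifies the interaction inside $y$, which has size $B$. We subtract that interaction at a fixed anchor $x^0$ and treat it without filtering. Second, there is no potential whose values telescope. We show that an approximate potential exists, and we pay for its defect by monotonicity at every dyadic time scale. The logarithm in \eqref{eq:N} counts these scales.

\section{The filtered ALPD method}\label{sec:method}

Order the players so that $\kappa_1$ is largest. Put $x=z_1$, $y=z_{-1}$, $X=Z_1$, $Y=\prod_{j\ge2}Z_j$ and $F=(F_x,F_y)$. In this section we assume $\sigma:=\sum_{j\ge2}\kappa_j\le B$. Proofs are in Appendices~\ref{app:B} and~\ref{app:C}.

By \eqref{eq:A2} and \eqref{eq:A3}, $F_x$ is $B$-Lipschitz in $y$, while $F_y$ is $B$-Lipschitz in $x$ and $2B$-Lipschitz in $y$. Fix an anchor $x^0$, an integer $k\ge1$ and a radius $\varrho\ge0$. Define
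\[
D(x,y):=F_y(x,y)-F_y(x^0,y),\qquad\delta:=2^{-k}B\varrho.
\]
The first lemma shows that $D$ varies with $y$ much more slowly than $F_y$ may.

\begin{lemma}\label{lem:rigid}
For all $x,y,y'$,
\begin{equation}\label{eq:flat}
0\le\ip{F_y(x,y)-F_y(x,y')}{y-y'}\le\sigma\|y-y'\|^2.
\end{equation}
If $\|x-x^0\|\le\varrho$, then $\|D(x,y)-D(x,y')\|\le4\sigma k\|y-y'\|+2\delta$.
\end{lemma}

For $z=(x,y)$ and $z'=(x',y')$, define
\begin{align*}
\Psi(z,z')&:=\ell_1(x,y)-\ell_1(x',y)+\ip{D(z')}{y'-y},\\
E(z,z')&:=\ip{F_x(z)-F_x(z')}{x-x'}+\ip{D(z)-D(z')}{y-y'}.
\end{align*}
The next lemma says that $\Psi$ nearly behaves like a difference of potential values.

\begin{lemma}\label{lem:three}
There is an absolute constant $C_1\ge1$ with the following property. If $\tau\in(0,\frac12]$ and $x,x',x''$ are within distance $\varrho$ of $x^0$, then
\begin{multline*}
\Psi(z,z')+\Psi(z',z'')-\Psi(z,z'')\\
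\ge-2\tau E(z',z'')-C_1\sigma\big(k+\tfrac1\tau\big)\big(\|y-y'\|^2+\|y'-y''\|^2\big)-2\delta^2/\sigma.
\end{multline*}
\end{lemma}

We now construct the filters. Let $T$ be a power of two with $1+\log_2T\le k$, and set
\begin{equation}\label{eq:taunu}
\tau=\frac1{1500k},\qquad\nu=1501^2C_1\sigma k^2.
\end{equation}
On the index set $\{1,\dots,2T-1\}$, let $W_t=\min\{t,2T-t\}$ and $W=\diag(W_t)$. Let $\Gamma_{st}=w(w+1)$ with $w=\min\{W_s,W_t\}$, and $\Delta_h=2I-S^h-(S^\top)^h$. Define
\begin{equation}\label{eq:M}
M:=W+\Gamma\circ\Big(I-S+\tau\sum_{h\in\{1,2,4,\dots\}}h^{-1}\Delta_h\Big).
\end{equation}

\begin{lemma}\label{lem:factor}
There are invertible lower triangular matrices $V_x,V_y$ with $M=V_y^\top V_x$ and the following properties. Put $m=V_x\one$ and $\omega=V_y\one$. Let $A_x$ and $A_y$ be the leading $T\times T$ blocks of $V_x^{-1}\diag(m)$ and $V_y^{-1}\diag(\omega)$. Then $A_x\one=A_y\one=\one$, and for $t\le T$,
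\[
\gamma_t:=m_t\omega_t\in[2t,4t],\qquad(A_x)_{tt}\in\Big[\frac2{t+2},\frac4{t+2}\Big],\qquad(A_y)_{tt}\in\Big[\frac12,2\Big].
\]
Moreover, every row of $V_x^{-1}\diag(m)$ has absolute sum at most $4$.
\end{lemma}

These matrices depend only on $T$ and $k$. For iterates $z^t=(x^t,y^t)$, $t=1,\dots,T$, define the query points $\ul z^t=(\ul x^t,\ul y^t)$ and the filtered gradients by
\begin{equation}\label{eq:Phi}
\begin{aligned}
\ul x&=A_xx,&\Phi_x^t&=\sum_{s\le t}(A_y^{-1})_{ts}F_x(\ul z^s),\\
\ul y&=A_yy,&\Phi_y^t&=\sum_{s\le t}(A_x^{-1})_{ts}\big[D(\ul z^s)+\nu\ul y^s\big]+F_y(x^0,y^t)-\nu y^t.
\end{aligned}
\end{equation}
The gradients of each block pass through the inverse of the \emph{other} block's filter. With $z^1,\dots,z^{t-1}$ fixed, we write $\Phi^t(z)$ for the value of $\Phi^t$ when $z^t=z$. If $\tau$ were zero, we would have $A_y=I$ and $(t+2)\ul x^t=(t-1)\ul x^{t-1}+3x^t$, the familiar averaging of accelerated methods. The dyadic correction makes $\Phi$ almost monotone when summed over time.

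\begin{lemma}\label{lem:passive}
Let $z^\circ,z^1,\dots,z^T$ be arbitrary points with $\|x^t-x^\circ\|\le\hat R$ for $t=0,\dots,T$, and take $\varrho=5\hat R$. Then $\|\ul x^t-x^0\|\le\varrho$ for $t\le T$, and for every $t_0\le T$,
\[
\sum_{t\le t_0}\gamma_t\ip{\Phi^t-F(z^\circ)}{z^t-z^\circ}\ge-\nu\sum_{t\le t_0}\gamma_t\|y^t-y^\circ\|^2-24T^3\delta^2/\sigma.
\]
\end{lemma}

Algorithm~\ref{alg} applies a primal-dual iteration to $\Phi$. As in the Inexact ALPD method \cite{kb}, the $y$-update is explicit and the $x$-update is an inexact proximal step.

\begin{algorithm}[t]
\caption{Filtered ALPD method for $F+\Nc_Z+\lambda'(\cdot-c)$, started at $u$}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Initialize} $p^0=u$ and $x^0=u_x$
\FOR{$t=1,\dots,T$}
\STATE $y^t\gets\arg\min_{y\in Y}\ \ip{\Phi_y^t(p^{t-1})}{y}+\frac{\lambda'}2\|y-c_y\|^2+\frac1{2\eta_t}\|y-p_y^{t-1}\|^2$
\STATE $(x^t,v_x^t)\gets$ a $(1/\eta_t,\frac18)$-step at $p_x^{t-1}$ for $\Phi_x^t(\cdot,y^t)+\lambda'(\cdot-c_x)+\Nc_X$
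\STATE $v_y^t\gets(p_y^{t-1}-y^t)/\eta_t+\Phi_y^t(z^t)-\Phi_y^t(p^{t-1})$
\STATE $p^t\gets p^{t-1}-\eta_tv^t$
\ENDFOR
\STATE \textbf{return} $\sum_t\gamma_tz^t/\sum_t\gamma_t$
\end{algorithmic}
\end{algorithm}

\subsection{Step-size policy for the filtered ALPD method}

Take $\tau$ and $\nu$ from \eqref{eq:taunu}, and set
\begin{equation}\label{eq:policy}
k=5+\Big\lceil3\log_2\frac B\sigma\Big\rceil,\qquad
\lambda=2^{14}\nu,\qquad
T=2^{\lceil\log_2(2^{13}B/\lambda')\rceil},\qquad
\eta_t=\frac{32\gamma_t}{\lambda'T^2}.
\end{equation}
For $\lambda\le\lambda'\le8B$ we have $2^{10}\le T\le2^{14}B/\lambda'\le B/\sigma$. Hence $1+\log_2T\le k$, as required.

\begin{theorem}\label{thm:inner}
Suppose Assumption~\ref{as:main} holds, $\sigma\le B$ and $\lambda\le\lambda'\le8B$. Then Algorithm~\ref{alg} with \eqref{eq:policy} is a $\lambda'$-contraction for $F+\Nc_Z$. It uses $\Oc(B/\lambda')$ evaluations of $F_y$ and $\Oc(B/\lambda'+\sqrt{\kappa_1/\lambda'})$ evaluations of $F_x$.
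\end{theorem}

\section{Complexity analysis of the complete method}

Suppose first that $\sigma\le B$ and that $\lambda$ in \eqref{eq:policy} satisfies $\lambda\le B$.

\textbf{Complexity analysis of the inner loop.} Choose $\Lambda=2^J\lambda\in[4B,8B)$. Apply Lemma~\ref{lem:accum} to $F+\Nc_Z$, with Theorem~\ref{thm:inner} for the contractions and Lemma~\ref{lem:basic}(b) for the last step. The costs form geometric series, and $\kappa_j\le B$ for $j\ge2$. Hence one $(\lambda,\frac18)$-step costs $\Oc(B/\lambda+\sqrt{\kappa_1/\lambda})$ evaluations of $F_1$ and $\Oc(B/\lambda)$ evaluations of each other $F_j$.

\textbf{Complexity analysis of the outer loop.} By Lemma~\ref{lem:outer}, $\Oc(\lambda\ln\frac1\epsilon)$ such steps suffice. Player $1$ therefore uses $\Oc((B+\sqrt{\kappa_1\lambda})\ln\frac1\epsilon)$ gradients, and every other player uses $\Oc(B\ln\frac1\epsilon)$. Since $\sigma_1=\sigma$ and $\sqrt\lambda=\Oc(\sqrt\sigma(1+\ln\frac B\sigma))$, all these counts are $\Oc(N_i\ln\frac1\epsilon)$.

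In the remaining case, either $\sigma>B$ or $1\le B/\sigma\le C(1+\ln\frac B\sigma)^2$. Both give $B\le C\sigma$. As $\kappa_1$ is largest, $\sum_{j\ne i}\kappa_j\ge\sigma$ for every $i$, so $B=\Oc(\sigma_i)$. Theorem~\ref{thm:dec} then gives $\Oc(N_i\ln\frac1\epsilon)$. We have proved the following.

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{as:main}, a deterministic method that may query $F$ outside $Z$ finds an $\epsilon$-solution of \eqref{eq:game} with $\Oc(N_i\ln\frac1\epsilon)$ evaluations of $F_i$, simultaneously for $i=1,\dots,n$.
\end{theorem}

\section{Lower bounds}

A deterministic method starts at $z^0=0$. It repeatedly chooses a player $j$ and an arbitrary point $z$, based on all earlier answers, and receives $F_j(z)$. It finally outputs an arbitrary point. The following theorem is proved in Appendix~\ref{app:D}.

\begin{theorem}\label{thm:lower}
Let $n\ge2$, $B\ge1$, $\epsilon\in(0,\frac12]$ and $\kappa_j\ge2$ for all $j$. Suppose that a deterministic method finds an $\epsilon$-solution of every unconstrained quadratic game satisfying Assumption~\ref{as:main} with these constants, in all dimensions, using at most $K_j<\infty$ evaluations of each $F_j$. Then $K_i\ge c_0N_i\ln\frac1\epsilon$ for every $i$, where $c_0>0$ is an absolute constant.
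\end{theorem}

\begin{remark}\label{rem:zs}
Take $n=2$, $\kappa_1=B^3$ and $\kappa_2=B\ge2$. Zero-sum games with these constants are solved with $\Oc(B^{3/2}\ln\frac1\epsilon)$ gradients \cite[Theorem 2.4]{podlipnova}. Deterministic methods for general-sum games need $\Theta(B^2\ln\frac1\epsilon)$, even when the losses are quadratic.
\end{remark}

\begin{remark}
Consider two players, of whom only the second has a positive modulus $\mu$, as in \cite{kb}. Let $L_{xx},L_{xy},L_{yy}$ be the block Lipschitz constants of $F$, and let $X$ have diameter $D_X$. Regularizing the first player for a small additive accuracy $\epsilon'$ gives $\kappa_1\asymp L_{xx}D_X^2/\epsilon'$ and $B\asymp L_{xy}D_X/\sqrt{\mu\epsilon'}$. Then $\sqrt{\kappa_1B}$ has the order $(\epsilon')^{-3/4}$ of the Inexact ALPD method. For general-sum games with these regularized constants, a deterministic method cannot avoid this cost per halving of the distance when $L_{yy}/\mu\ge B\ge2$. For fixed $L_{yy}$, the cost falls to order $(\epsilon')^{-1/2}\ln(1/\epsilon')$.
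\end{remark}

\section{Conclusion}

For strongly monotone games with all $\kappa_j\ge2$ and $B\ge1$, we determined the deterministic dimension-free gradient complexity of every player up to an absolute constant. A player's curvature multiplies the interaction only to the extent that its opponents are curved. The result concerns oracle calls only: the constants are large, and Algorithm~\ref{alg} stores $\Oc(T)$ vectors. We have not treated randomized methods, oracles for $\nabla_{z_j}\ell_i$ with $j\ne i$, or assumptions that hold only on $Z$. The last case would need a substitute for Lemmas~\ref{lem:rigid} and~\ref{lem:three}, whose proofs use the whole space.

\appendix
\section{General Analysis of the Decoupled Method}\label{app:A}

For any $\eta>0$ and vectors $p,v,z,z^\circ$, expanding the squares gives
\begin{equation}\label{eq:hpe}
\|p-\eta v-z^\circ\|^2=\|p-z^\circ\|^2-2\eta\ip v{z-z^\circ}+\|\eta v+z-p\|^2-\|z-p\|^2.
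\end{equation}

\subsection{Proof of Lemma~\ref{lem:outer}}
Strong monotonicity gives $\ip v{z-z^*}\ge\|z-z^*\|^2$. By \eqref{eq:hpe} with $\eta=1/\lambda$ and the Cauchy--Schwarz inequality, one repetition decreases $\|p-z^*\|^2$ by at least
\[
\frac2\lambda\|z-z^*\|^2+\frac34\|z-p\|^2\ge\frac{\|p-z^*\|^2}{\lambda/2+4/3}\ge\frac{\|p-z^*\|^2}{2\lambda}.
\]
The final projection does not increase the distance to $z^*$. \qed

\subsection{Proof of Lemma~\ref{lem:accum}}
Let $\Ac_0=\Ac+\lambda(\cdot-p)$ have the zero $w_0$, and put $r=\|p-w_0\|/256$. Four contractions from $p$ give $u_0$ with $\|u_0-w_0\|\le r$. For $j=1,\dots,J$, let
\[
\Ac_j=\Ac_{j-1}+2^{j-1}\lambda(\cdot-u_{j-1}).
\]
This operator equals $\Ac+2^j\lambda(\cdot-c_j)$ for a known $c_j$. Let $w_j$ be its zero, and obtain $u_j$ by one contraction from $u_{j-1}$. The point $w_j$ is a resolvent of $\Ac_{j-1}$ at $u_{j-1}$, so
\[
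\|w_j-u_{j-1}\|^2+\|w_j-w_{j-1}\|^2\le\|u_{j-1}-w_{j-1}\|^2.
\]
By induction, $\|u_j-w_j\|\le4^{-j}r$. Summing the increments gives $\|w_J-u_{j-1}\|\le\frac434^{1-j}r$. Therefore
\[
v^\circ:=-\sum_{j=1}^J2^{j-1}\lambda(w_J-u_{j-1})\in\Ac_0(w_J),\qquad\|v^\circ\|\le3\lambda r.
\]
Let $(z,v)$ be a $(\Lambda,\frac12)$-step for $\Ac_0$ at $u_J$. Since $\Ac_0+\Lambda I$ is $\Lambda$-strongly monotone,
\[
\Lambda\|z-w_J\|\le\|v-v^\circ+\Lambda(z-w_J)\|\le\tfrac\Lambda2\|z-u_J\|+\|v^\circ\|+\Lambda\|u_J-w_J\|.
\]
As $\Lambda\|u_J-w_J\|\le\lambda r$, the triangle inequality gives $\Lambda\|z-u_J\|\le10\lambda r$. Thus $\|v\|\le15\lambda r$. Strong monotonicity of $\Ac_0$ gives $\|z-w_0\|\le15r$, so $\|z-p\|\ge241r$. Hence $(z,v-\lambda(z-p))$ is a $(\lambda,\frac18)$-step for $\Ac$ at $p$. \qed

\subsection{Proof of Lemma~\ref{lem:basic}}
(a) Consider $h$ plus a proper closed convex function, with minimizer $x^\circ$. After $N$ iterations from any $u$, FISTA has objective error at most $2L\|u-x^\circ\|^2/(N+1)^2$ \cite[Theorem 4.4]{bt}. Take the second function to be $\frac{\lambda'}2\|\cdot-c\|^2$ plus the indicator of $X$. By strong convexity, $\Oc(1+\sqrt{L/\lambda'})$ iterations form a $\lambda'$-contraction.

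Let $\Lambda=2^J\lambda$ be the smallest such number with $\Lambda\ge2(L+\lambda)$, and let $G=\nabla h+\lambda(\cdot-p)$. The pair $z=\Pi_X(u-G(u)/\Lambda)$, $v=G(z)-G(u)+\Lambda(u-z)$ is a $(\Lambda,\frac12)$-step for $G+\Nc_X$ at $u$. Lemma~\ref{lem:accum} applies, at total cost $\Oc(1+J+\sqrt{L/\lambda})=\Oc(1+\sqrt{L/\lambda})$.

(b) Let $u$ be the given point. By (a), player $i$ computes a $(\Lambda,\frac18)$-step $(z_i,v_i')$ at $u_i$ for $F_i(\cdot,u_{-i})+\lambda(\cdot-c_i)+\Nc_{Z_i}$, at the stated cost. Put $v_i=v_i'+F_i(z)-F_i(z_i,u_{-i})$. Then $v\in F(z)+\Nc_Z(z)+\lambda(z-c)$, and \eqref{eq:A3} gives $\|v+\Lambda(z-u)\|\le(\Lambda/8+B)\|z-u\|\le\frac\Lambda2\|z-u\|$. \qed

\section{Analysis of Monotone Fields with a Nearly Flat Block}\label{app:B}

Convolution with a smooth, compactly supported probability density preserves Assumption~\ref{as:main}. It also preserves the property that $F_x(\cdot,y)$ is a gradient. Lemmas~\ref{lem:rigid} and~\ref{lem:three} involve only values of $F$ and line integrals of $F_x$, which converge as the density concentrates. We may therefore assume that $F$ is smooth, with Jacobian $J$.

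\subsection{Proof of Lemma~\ref{lem:rigid}}
By monotonicity, $h\mapsto\ip{Jh}h^{1/2}$ is a norm. For $h$ with $h_1=0$, the triangle inequality and \eqref{eq:A2} give
\[
\ip{Jh}h^{1/2}\le\sum_{j\ge2}\sqrt{\kappa_j}\|h_j\|\le\sqrt\sigma\|h\|.
\]
Integration gives \eqref{eq:flat}.

Let $G=D(x,\cdot)$ and $b(y,y')=\ip{G(y)-G(y')}{y-y'}$. Then $\|G\|\le B\varrho$ everywhere, and $|b(y,y')|\le\sigma\|y-y'\|^2$ by \eqref{eq:flat}. Direct expansion shows that
\begin{multline*}
\ip{G(y+h)+G(y-h)-2G(y)}e=b(y+h,y)+b(y-h,y)+2b(y+e,y)\\
-b(y+h,y+e)-b(y-h,y+e).
\end{multline*}
For $\|e\|=\|h\|$, the right side is at most $8\sigma\|h\|^2$. Hence $\|G(y+h)+G(y-h)-2G(y)\|\le8\sigma\|h\|$ for all $y$ and $h$.

Now take $h=y'-y$ and $a_j=2^{-j}(G(y+2^jh)-G(y))$. The last inequality gives $\|a_{j+1}-a_j\|\le4\sigma\|h\|$. Also $\|a_k\|\le2\delta$. Thus $\|a_0\|\le4\sigma k\|h\|+2\delta$. \qed

\subsection{Proof of Lemma~\ref{lem:three}}
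Define the Bregman distance $\beta(z,z')=\ell_1(x',y)-\ell_1(x,y)-\ip{F_x(z)}{x'-x}\ge0$. Then
\begin{equation}\label{eq:Q}
\Psi(z,z')+\beta(z,z')=\ip{F_x(z)}{x-x'}+\ip{D(z')}{y'-y}.
\end{equation}
Put $\bar\beta=\beta(z',z'')+\beta(z'',z')$, $u=x''-x'$ and $x_s=x'+su$. With $J$ evaluated at $(x_s,\hat y)$, let
\[
P_s(\hat y)=\ip{J_{xx}u}u,\qquad w_s(\hat y)=(J_{xy}^\top+J_{yx})u.
\]
The Cauchy--Schwarz inequality for the positive form $J+J^\top$, and the Lipschitz bounds, give
\begin{equation}\label{eq:w}
\|w_s\|\le2\sqrt{\sigma P_s},\qquad\|w_s\|\le4B\varrho.
\end{equation}

\textbf{Step 1: averaged curvature varies slowly with $\hat y$.}
Fix a smooth $\chi:\R\to[0,1]$ that is supported in $(\frac14,\frac32)$ and equals $1$ on $[\frac12,1]$. For $0<a\le\frac12$, let
\[
\psi(s)=a\chi(s/a)^2,\qquad e_a(\hat y)=\int_0^1\psi(s)P_s(\hat y)\,ds\ge0.
\]
We claim that $\sqrt{e_a}$ is $C\sqrt\sigma$-Lipschitz.

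Let $f(r)=e_a(\hat y+rh)$ for a unit vector $h$. Integration by parts gives $e_a=-\int\psi'\ip{F_x}u\,ds$. Differentiating in $r$ and integrating by parts again, we get $f'=f_1+f_2$, where
\[
f_1(r)=-\int\psi'(s)\ip{w_s(\hat y+rh)}h\,ds,\qquad
f_2(r)=-\int\psi''(s)\ip{F_y(x_s,\hat y+rh)}h\,ds.
\]
By \eqref{eq:w} and Cauchy--Schwarz, $|f_1|\le c_1\sqrt{\sigma f}$ with $c_1=4\|\chi'\|_{L^2}$. By \eqref{eq:flat}, $|f_2'|\le c_2\sigma$ with $c_2=\|(\chi^2)''\|_{L^1}$.

Let $\alpha=|f_2(0)|$. Changing the sign of $h$ if necessary, assume $f_2(0)=-\alpha$. Suppose that $\alpha>4c_1\sqrt{\sigma f(0)}$. On the interval $[0,\alpha/(2c_2\sigma)]$ we have $f_2\le-\alpha/2$, so $f'<-\alpha/4$ wherever $f\le f(0)$. Hence $f'<-\alpha/4$ on the whole interval. Since $f\ge0$, this forces $\alpha^2\le8c_2\sigma f(0)$. In either case $|f'(0)|\le C\sqrt{\sigma f(0)}$, which proves the claim.

\textbf{Step 2: a bound on $w=\int_0^1w_s\,ds$.}
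We have $\beta(z',z'')=\int_0^1(1-s)P_s(y')\,ds$, and $\psi\le a$ vanishes for $s\ge\frac34$. So $e_a(y')\le4a\bar\beta$. By \eqref{eq:w} and Step 1,
\[
\int_{a/2}^a\|w_s(\hat y)\|\,ds\le\sqrt{2\sigma e_a(\hat y)}\le\sqrt{8a\sigma\bar\beta}+C\sigma\|\hat y-y'\|.
\]
Sum this over $a=2^{-1},\dots,2^{-k}$. The remaining interval $[0,2^{-k-1}]$ contributes at most $2\delta$, by \eqref{eq:w}. The half $[\frac12,1]$ is handled by exchanging $z'$ and $z''$. Therefore
\begin{equation}\label{eq:wbound}
\|w(\hat y)\|\le C\Big(\sqrt{\sigma\bar\beta}+\sigma k\big(\|\hat y-y'\|+\|\hat y-y''\|\big)+\delta\Big).
\end{equation}

\textbf{Step 3: the defect.}
Let $\varphi(\hat y)=\ell_1(x',\hat y)-\ell_1(x'',\hat y)$. By the definition of $w$,
\[
\nabla\varphi(\hat y)=-w(\hat y)-D(x',\hat y)+D(x'',\hat y).
\]
With $y_r=y+r(y'-y)$, the defect $\Omega:=\Psi(z,z')+\Psi(z',z'')-\Psi(z,z'')$ equals
\begin{align*}
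\Omega&=\varphi(y')-\varphi(y)+\ip{D(z')-D(z'')}{y'-y}\\
&=\int_0^1\ip{-w(y_r)+[D(z')-D(x',y_r)]-[D(z'')-D(x'',y_r)]}{y'-y}\,dr.
\end{align*}
Put $\rho=\|y-y'\|+\|y'-y''\|$. By \eqref{eq:wbound}, Lemma~\ref{lem:rigid} and Young's inequality,
\begin{equation}\label{eq:defect}
|\Omega|\le C\rho\big(\sqrt{\sigma\bar\beta}+\sigma k\rho+\delta\big)\le\tau\bar\beta+C\sigma\big(k+\tfrac1\tau\big)\rho^2+\delta^2/\sigma.
\end{equation}

It remains to replace $\bar\beta$ by $E$. By \eqref{eq:Q}, $E(z',z'')=\bar\beta+\Psi(z'',z')+\Psi(z',z'')$. The last two terms are the defect of the triple $(z'',z',z'')$. Applying \eqref{eq:defect} to that triple with $\tau=\frac12$ gives
\[
\bar\beta\le2E(z',z'')+C\sigma k\|y'-y''\|^2+2\delta^2/\sigma.
\]
Substituting this into \eqref{eq:defect} proves the lemma. \qed

\section{General Analysis of Algorithm~\ref{alg} (Filtered ALPD)}\label{app:C}

\subsection{Proof of Lemma~\ref{lem:factor}}
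Let $\|A\|_\bullet$ be the largest absolute row or column sum of $A$. This norm is submultiplicative and invariant under transposition. It does not increase when entries are set to zero.

Let $K=(I-S)W+2I$. This matrix is lower bidiagonal and $K^{-1}$ is entrywise nonnegative. Its row sums are $3$ for $t\le T$ and $1$ for $t>T$, and its column sums are at least $2$. Hence $\|K^{-1}\|_\bullet\le1$. Since $\Gamma_{t,t-1}=W_tW_{t-1}$, we have $W+\Gamma\circ(I-S)=WK$. Therefore
\[
M=W(I+G)K,\qquad G=\tau\sum_hh^{-1}W^{-1}(\Gamma\circ\Delta_h)K^{-1}.
\]

We first bound $G$. We have $\|(I-S)WK^{-1}\|_\bullet=\|I-2K^{-1}\|_\bullet\le3$. Also $(I-S^\top)W=-S^\top(I-S)W+ee^\top$, where $e$ is the last coordinate vector. So $\|(I-S^\top)WK^{-1}\|_\bullet\le4$. Writing $I-S^h=(\sum_{j<h}S^j)(I-S)$, and likewise for $S^\top$, gives
\[
\|\Delta_hWK^{-1}\|_\bullet\le7h.
\]
The matrix $W^{-1}(\Gamma\circ\Delta_h)-\Delta_hW$ has diagonal entries $2$. Its other nonzero entries have $|s-t|=h$ and modulus $|\Gamma_{st}/W_s-W_t|\le h$, because $|W_s-W_t|\le h$. Its norm is thus at most $4h$. So each dyadic $h\le T$ contributes at most $11\tau$ to $\|G\|_\bullet$. For $h\ge2T$ we have $W^{-1}(\Gamma\circ\Delta_h)=2(W+I)$, and these terms contribute at most $4\tau$ together. Hence $\|G\|_\bullet\le15k\tau=\frac1{100}$.

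Let $[\cdot]_+$ denote the strictly upper triangular part. The map $H\mapsto-[G+HG]_+$ is a contraction, and its fixed point satisfies $\|H\|_\bullet\le\frac1{99}$. Then $Q:=(I+H)(I+G)$ is lower triangular, and $U:=(I+H)^{-1}$ is upper triangular with unit diagonal. Moreover,
\[
I+G=UQ,\qquad\|U-I\|_\bullet\le\tfrac1{50},\qquad\|Q-I\|_\bullet\le\tfrac1{50}.
\]
Take $V_x=QK$ and $V_y=U^\top W$. For $t\le T$, the three numbers
\[
m_t/3=(Q\one)_t,\qquad\omega_t/t=\sum_{s\le t}U_{st}\,s/t,\qquad Q_{tt}
\]
lie in $[0.98,1.02]$. The stated ranges follow from $(A_x)_{tt}=m_t/((t+2)Q_{tt})$ and $(A_y)_{tt}=\omega_t/t$. The rows of $A_x$ and $A_y$ sum to one by construction. Finally, $|m_t|\le3.06$ for all $t$ and $\|V_x^{-1}\|_\bullet\le\frac{50}{49}$, which gives the last claim. \qed

\subsection{Proof of Lemma~\ref{lem:passive}}
For a sequence $\ul z^t$, write
\[
\tilde x^t=\ul x^t-x^\circ,\quad\tilde y^t=\ul y^t-y^\circ,\quad g^t=F_x(\ul z^t)-F_x(z^\circ),\quad d^t=D(\ul z^t)-D(z^\circ)+\nu\tilde y^t.
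\]
For a matrix $A$, put $\mathcal Q(A)=\ip g{A\tilde x}+\ip{\tilde y}{Ad}$.

\textbf{Step 1: summing over scales.}
Consider a sequence indexed by $t\in\mathbb Z$ that equals $z^\circ$ outside an interval of at most $2T$ indices. Assume $\|\ul x^t-x^0\|\le\varrho$ for all $t$. Define the finite sums
\[
\Psi_h=\sum_t\Psi(\ul z^t,\ul z^{t-h}),\qquad E_h=\sum_tE(\ul z^t,\ul z^{t-h}),\qquad Y_h=\sum_t\|\ul y^t-\ul y^{t-h}\|^2.
\]
Then $\mathcal Q(\Delta_h)=E_h+\nu Y_h$. Summing \eqref{eq:Q} over consecutive pairs gives $\mathcal Q(I-S)\ge\Psi_1+\frac\nu2Y_1\ge\Psi_1$, since the terms with $F_x(z^\circ)$ and $D(z^\circ)$ telescope to zero.

Apply Lemma~\ref{lem:three} to the triples $(\ul z^t,\ul z^{t-h},\ul z^{t-2h})$. At most $6T$ of them meet the interval, and the others have zero defect. By \eqref{eq:taunu}, $C_1\sigma(k+1/\tau)\le\tau\nu$. Therefore
\[
2\Psi_h-\Psi_{2h}\ge-2\tau\mathcal Q(\Delta_h)-12T\delta^2/\sigma.
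\]
Divide by $2h$ and sum over $h=1,2,4,\dots$. The left side telescopes to $\Psi_1$, because $\Psi_h$ is constant for large $h$. Hence
\begin{equation}\label{eq:toep}
\mathcal Q\Big(I-S+\tau\sum_hh^{-1}\Delta_h\Big)\ge-12T\delta^2/\sigma.
\end{equation}

\textbf{Step 2: inserting the weights.}
Now take a sequence on $\{1,\dots,2T-1\}$ with $\|\ul x^t-x^0\|\le\varrho$. For $j=1,\dots,T$, apply \eqref{eq:toep} after replacing the points outside $\{j,\dots,2T-j\}$ by $z^\circ$. Multiply by $2j$ and sum. This multiplies the $(s,t)$ entry of the matrix by $\Gamma_{st}$, and the weights total $T(T+1)\le2T^2$. By monotonicity and \eqref{eq:flat}, $E(\ul z^t,z^\circ)\ge-\sigma\|\tilde y^t\|^2$. As $\nu\ge\sigma$, it follows that $\mathcal Q(W)\ge0$. Thus
\begin{equation}\label{eq:QM}
\mathcal Q(M)\ge-24T^3\delta^2/\sigma.
\end{equation}

\textbf{Step 3: causality.}
Define sequences on $\{1,\dots,2T-1\}$ by
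\[
(V_x\tilde x)^t=m_t(x^t-x^\circ),\qquad(V_y\tilde y)^t=\omega_t(y^t-y^\circ)\qquad(t\le t_0),
\]
and by $(V_x\tilde x)^t=0$, $(V_y\tilde y)^t=0$ for $t>t_0$. The filters are lower triangular with unit row sums. So the resulting points $\ul z^t$ agree with those of \eqref{eq:Phi} for $t\le t_0$. Lemma~\ref{lem:factor} gives $\|\tilde x^t\|\le4\hat R$, and hence $\|\ul x^t-x^0\|\le\varrho$, for all $t$. Since $M=V_y^\top V_x$,
\begin{align*}
\mathcal Q(M)&=\ip{V_yg}{V_x\tilde x}+\ip{V_y\tilde y}{V_xd}\\
&=\sum_{t\le t_0}\gamma_t\Big[\ip{(A_y^{-1}g)^t}{x^t-x^\circ}+\ip{(A_x^{-1}d)^t}{y^t-y^\circ}\Big].
\end{align*}
The inverse filters also have unit row sums. Therefore $(A_y^{-1}g)^t=\Phi_x^t-F_x(z^\circ)$ and
\[
(A_x^{-1}d)^t=\Phi_y^t-F_y(z^\circ)-\big[F_y(x^0,y^t)-F_y(x^0,y^\circ)\big]+\nu(y^t-y^\circ).
\]
The lemma follows from \eqref{eq:QM} and the monotonicity of $F_y(x^0,\cdot)$. \qed

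\subsection{Proof of Theorem~\ref{thm:inner}}
Let $z^\circ$ be the zero of $F+\Nc_Z+\lambda'(\cdot-c)$. Put
\[
R=\|u-z^\circ\|,\qquad\hat R=\max\Big\{R,\max_{1\le t\le T}\|z^t-z^\circ\|\Big\},\qquad\delta=5\cdot2^{-k}B\hat R.
\]
From \eqref{eq:policy} we have $3B+7\nu T\le\lambda'T/1024$ and $\eta_t\le128/(\lambda'T)$. Hence
\begin{equation}\label{eq:eta}
\eta_t(3B+7\nu T)\le\frac18,\qquad\eta_t\le\frac1{24\sigma},\qquad\frac{\eta_t}{\gamma_t}\le\frac1{48\sigma},\qquad\lambda'\sum_{t\le T}\eta_t\ge32.
\end{equation}

\textbf{Error of one iteration.}
Write $\alpha=(A_x)_{tt}$ and $\alpha'=(A_y)_{tt}$, so that $\alpha'/\alpha\le3T$ and $2/\alpha\le3T$. Changing the argument of $\Phi^t$ by $(h_x,h_y)$ moves the query point by $(\alpha h_x,\alpha'h_y)$. The current term of $\Phi_y^t$ has the coefficient $1/\alpha$. Take $(h_x,h_y)=p^{t-1}-z^t$ and apply Lemma~\ref{lem:rigid} at $\ul x^t$. Using $4\sigma k\le\nu$, we obtain
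\begin{align*}
\|\Phi_y^t(z^t)-\Phi_y^t(p^{t-1})\|
&\le B\|h_x\|+\Big[\frac{\alpha'}\alpha(4\sigma k+\nu)+2B+\nu\Big]\|h_y\|+\frac{2\delta}\alpha\\
&\le(3B+7\nu T)\|z^t-p^{t-1}\|+3T\delta.
\end{align*}
Together with lines 4 and 5 and \eqref{eq:eta}, this gives
\begin{equation}\label{eq:err}
\|\eta_tv^t+z^t-p^{t-1}\|^2\le\big(\tfrac14\|z^t-p^{t-1}\|+3\eta_tT\delta\big)^2\le\tfrac18\|z^t-p^{t-1}\|^2+T^2\delta^2/\sigma^2.
\end{equation}

\textbf{Contraction.}
Lines 3--5 give $v^t\in\Phi^t(z^t)+\lambda'(z^t-c)+\Nc_Z(z^t)$. By monotonicity of $\Nc_Z$,
\[
\ip{v^t}{z^t-z^\circ}\ge\ip{\Phi^t-F(z^\circ)}{z^t-z^\circ}+\lambda'\|z^t-z^\circ\|^2.
\]
Sum \eqref{eq:hpe} over $t\le t_0$. The ratio $\eta_t/\gamma_t$ is constant, so Lemma~\ref{lem:passive} applies. With \eqref{eq:eta}, \eqref{eq:err} and $2(\lambda'-\nu)\ge\lambda'$, we get
\begin{equation}\label{eq:master}
\|p^{t_0}-z^\circ\|^2+\frac78\sum_{t\le t_0}\|z^t-p^{t-1}\|^2+\lambda'\sum_{t\le t_0}\eta_t\|z^t-z^\circ\|^2\le\Xi:=R^2+\frac{2T^3\delta^2}{\sigma^2}.
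\end{equation}
This holds for every $t_0\le T$, so $\hat R^2\le(1+\sqrt{8/7})^2\Xi\le5\Xi$. Since $T\le B/\sigma$ and $4^k\ge1024(B/\sigma)^6$, we also have $\Xi\le R^2+\hat R^2/10$. Hence $\Xi\le2R^2$. By \eqref{eq:master} with $t_0=T$, Jensen's inequality and \eqref{eq:eta}, the output has squared distance at most $2R^2/32$ from $z^\circ$.

\textbf{Cost.}
Each iteration evaluates $F_y$ a bounded number of times. In line 4, $\Phi_x^t(\cdot,y^t)+\lambda'(\cdot-c_x)$ is the gradient of a convex function. Its Lipschitz constant is at most $\kappa_1\alpha/\alpha'+\lambda'\le8\kappa_1/t+\lambda'$. By Lemma~\ref{lem:basic}(a), that line costs $\Oc(1+T^{-1}\sqrt{\kappa_1/\lambda'})$ evaluations of $F_x$. Summing over the $T=\Oc(B/\lambda')$ iterations completes the proof. \qed

\section{Analysis of the Lower Bound}\label{app:D}

Relabel the players so that $i=1$; no ordering of the $\kappa_j$ is assumed here. Let $\mathcal H$ be the space of square-summable real sequences with \emph{levels} $0,1,2,\dots$. On $\mathcal H$, the shift $S$ raises the level by one and $S^\top$ lowers it.

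A \emph{chain with ratio} $\zeta\in(0,1)$ is a map $z\mapsto z+Az-r$, with $z=(x,y)$, $x\in\mathcal H$ or $\mathcal H^2$, $y\in\mathcal H$ and $A$ bounded, that has the following properties.
\begin{itemize}
\item[(i)] We have $\ip{Az}z\ge0$ for all $z$. The block $A_{xx}$ is symmetric with $1+\|A_{xx}\|\le\kappa_1$. Also $A_{yy}=qI$ with $0\le q\le\sigma_1/2$, and $\max\{\|A_{xy}\|,\|A_{yx}\|\}+q\le B$.
\item[(ii)] The vector $r$ is supported on level $0$ of $x$. If $z$ is supported on the levels below $l$, then so is $(Az)_y$, while $(Az)_x$ is supported on the levels up to $l$.
\item[(iii)] The zero $w$ of the map is nonzero, and its level $l$ equals $\zeta^l$ times its level $0$.
\end{itemize}

\begin{lemma}\label{lem:chain}
Under the hypotheses of Theorem~\ref{thm:lower}, the existence of a chain with ratio $\zeta$ implies $K_1\ln\frac1\zeta\ge\ln\frac1\epsilon$.
\end{lemma}

\begin{proof}
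Let $A_H$ be the compression of $A$ to the first $H>K_1$ levels, and let $w_H=(I+A_H)^{-1}r$. If $\bar w$ is the truncation of $w$, then strong monotonicity gives $\|w_H-\bar w\|\le\|A\|\|w-\bar w\|$. Thus $w_H\to w$ as $H\to\infty$.

We distribute $y$ among all the opponents. Let $\pi_j^2=\kappa_j/\sum_{l\ge2}\kappa_l$ for $j\ge2$. For matrices $U_j$ with orthonormal columns, put
\[
\Theta z=\Big(U_1^\top z_1,\ \sum_{j\ge2}\pi_jU_j^\top z_j\Big),\qquad F(z)=z+\Theta^\top(A_H\Theta z-r).
\]
Then $\Theta\Theta^\top=I$, the field $F$ satisfies \eqref{eq:A1}, and its zero is $\Theta^\top w_H$. Its diagonal blocks are symmetric, so it is the field of a quadratic game. Block $1$ has norm at most $\kappa_1$. Block $j\ge2$ has norm at most $1+\pi_j^2q\le1+\kappa_j/2\le\kappa_j$. The off-diagonal part among the opponents is a difference of two positive semidefinite matrices of norm at most $q$. By (i), the whole off-diagonal part has norm at most $B$, which is \eqref{eq:A3}.

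We choose the $U_j$ while the method runs, with every $d_j>2H+1+\sum_lK_l$. After $l$ evaluations of $F_1$, exactly the columns of the levels below $l$ have been fixed. Each new column of $U_j$ is chosen orthogonal to its earlier columns and to the $j$th blocks of all queries so far.

By (ii), a query to $F_j$ with $j\ge2$ can be answered from the fixed columns. At a query to $F_1$, we first fix the columns of level $l$, orthogonal to this query too. Then (ii) again determines the answer. Each partial transcript is consistent with a valid game, so the method respects its budgets.

At the end, choose the remaining columns orthogonal to the output $\hat z$ as well. Then $\Theta\hat z$ vanishes on all levels from $K_1$ on. The guarantee of the method gives
\[
\|\Theta\hat z-w_H\|\le\|\hat z-\Theta^\top w_H\|\le\epsilon\|w_H\|.
\]
So the part of $w_H$ on those levels has norm at most $\epsilon\|w_H\|$. Letting $H\to\infty$ and using (iii), we obtain $\zeta^{K_1}\le\epsilon$.
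\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
It suffices to construct a chain with $\ln\frac1\zeta=\Oc(1/N_1)$. Put $a=\kappa_1/8$, so that $1+4a\le\kappa_1$. Let $\partial=I-S^\top$ and $P=2I-S-S^\top$. For $g=(\zeta^l)_{l\ge0}$ and $s=1-\zeta$,
\begin{equation}\label{eq:geo}
\partial g=sg,\qquad\partial^\top g\equiv-\frac s\zeta g,\qquad Pg\equiv-\frac{s^2}\zeta g,
\end{equation}
where $\equiv$ means equality outside level $0$. In each construction, $r$ absorbs the discrepancy at level $0$. We also use $\ln\frac1\zeta\le s/\sqrt\zeta$.

\textbf{Case 1: $\kappa_1<10^7B$.} Here $N_1=\Oc(B)$, since $\sqrt t\,(1+\ln\frac1t)\le2$ on $(0,1]$. Take $Az=\frac B2(\partial^\top y,-\partial x)$, and choose $\zeta$ with $s/\sqrt\zeta=2/B$. By \eqref{eq:geo}, this is a chain with zero $(g,\frac B2sg)$.

\textbf{Case 2: $B<400$.} Here $N_1=\Oc(\sqrt{\kappa_1})$. Take $Az=(aPx,0)$, and choose $\zeta$ with $s/\sqrt\zeta=1/\sqrt a$. This is a chain with zero $(g,0)$.

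\textbf{Case 3: $B\ge400$ and $\kappa_1\ge10^7B$.} Set
\[
q=\frac{\sigma_1}{100},\qquad\rho=5\sqrt{B/\sigma_1},\qquad\theta=\frac{6(1+q)}{\sqrt{aq}}.
\]
Since $1+q\le101q$, we have $\rho\theta\le303\sqrt{B/a}\le\frac12$. Define
\[
\phi(s)=\frac\theta{s+\theta},\qquad\psi(s)=\frac13\int_\theta^{\rho\theta}\frac s{s+t}\,dt.
\]
The operators $\phi(\partial)$ and $\psi(\partial)$ are norm-convergent power series in $S^\top$, so they never raise the level. With $x=(u,v)$, define $A$ by
\begin{align*}
(Az)_u&=aPu+\sqrt{aq}\,\psi(\partial)y,\\
(Az)_v&=qv+q\phi(\partial)y,\\
(Az)_y&=qy+q\phi(\partial)v+\sqrt{aq}\,\psi(\partial)u.
\end{align*}
The same operators appear in both directions, without transposition. Thus (ii) holds.

\emph{Property (i).} All blocks are compressions of convolution operators on $\mathbb Z$. By Parseval's identity, it suffices to check their symbols at $s=1-e^{\mathrm i\vartheta}$. The symbol of $P$ is $p=|s|^2=2\operatorname{Re}s$. We have $|s+t|^2=t^2+(1+t)p$. Consequently $|\phi|\le1$ and $|\psi|\le\rho\theta/3$, and for $0<t\le\frac12$,
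\[
1-|\phi|^2\ge\frac p{\theta^2+p},\qquad0\le\operatorname{Re}\frac s{s+t}=\frac{(1+t/2)p}{t^2+(1+t)p}\le\frac54\cdot\frac p{t^2+p}.
\]
Integrating over $t$, and using $\arctan\xi\le\frac\pi2\xi/\sqrt{1+\xi^2}$ for $\xi\ge0$, we get
\[
0\le\operatorname{Re}\psi\le\frac5{12}\sqrt p\,\arctan\frac{\sqrt p}\theta\le\frac p{\sqrt{\theta^2+p}}.
\]
So $(\operatorname{Re}\psi)^2\le p(1-|\phi|^2)$. At one frequency, the quadratic form of $A$ is
\[
ap|u|^2+q|v|^2+q|y|^2+2\sqrt{aq}\,\operatorname{Re}\psi\,\operatorname{Re}(u\bar y)+2q\operatorname{Re}\phi\,\operatorname{Re}(v\bar y).
\]
For $p>0$, its minimum over $u$ and $v$ is
\[
q|y|^2\big(1-(\operatorname{Re}\psi)^2/p-(\operatorname{Re}\phi)^2\big)\ge0.
\]
Hence $A$ is monotone. Also $\|A_{xx}\|\le\max\{4a,q\}=4a$, and
\[
\max\{\|A_{xy}\|,\|A_{yx}\|\}+q\le2(1+q)\rho+2q\le10\sqrt B+0.12B\le B.
\]

\emph{Property (iii).} For real $s\in[0,\frac12]$, let $\Delta(s)=1+q-q^2\phi(s)^2/(1+q)\ge1$. By \eqref{eq:geo}, the sequences
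\[
u=g,\qquad y=-\frac{\sqrt{aq}\,\psi(s)}{\Delta(s)}\,g,\qquad v=-\frac{q\phi(s)}{1+q}\,y
\]
with $s>0$ solve the $v$- and $y$-equations. They solve the $u$-equation outside level $0$ when
\[
f(s):=1-\frac{as^2}{1-s}-\frac{aq\,\psi(s)^2}{\Delta(s)}=0.
\]
Let $\Lambda_0=\ln\frac{1+\rho}2\ge\max\{1,\frac12\ln\frac B{\sigma_1}\}$ and $s_1=6/(\sqrt{aq}\,\Lambda_0)$. Then $s_1\le\theta/(1+q)$. Therefore
\[
\psi(s_1)=\frac{s_1}3\ln\frac{s_1+\rho\theta}{s_1+\theta}\ge\frac{s_1\Lambda_0}3=\frac2{\sqrt{aq}},\qquad
\Delta(s_1)\le2+q\big(1-\phi(s_1)^2\big)\le2+\frac{2qs_1}\theta<4.
\]
Thus $f(s_1)<0<f(0)$, and $f$ has a root $s\in(0,s_1)$. The resulting chain satisfies
\[
\ln\frac1\zeta\le2s_1=\Oc\bigg(\frac1{\sqrt{\kappa_1\sigma_1}\,(1+\ln(B/\sigma_1))}\bigg).
\]
The chain of Case 1 is available here too, and it has $\ln\frac1\zeta\le2/B$. The better of the two has $\ln\frac1\zeta=\Oc(1/N_1)$. Lemma~\ref{lem:chain} completes the proof. \qed

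\end{document}
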